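# Hölder Stability, Nondegeneracy and Uniqueness of Solutions in Cone Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Klatte and Kummer proved that the Aubin property of the critical point map of a canonically perturbed cone constrained program forces constraint nondegeneracy. For $C^k$ data and a semialgebraic (or definable) closed convex constraint set, we reach the same conclusion from lower semicontinuity near the reference point, with a Hölder rate $1/k$ in the primal variable. For an arbitrary closed convex set and $C^{1,1}$ data, any rate above $1/2$ suffices. Neither $1/k$ nor $1/2$ can be lowered. Further, for $C^{2,1}$ data and a class of cone reducible sets which includes the semidefinite cone, we show that an Aubin estimate with modulus $o(\sqrt\delta)$ already makes the critical point map locally single-valued and Lipschitz. This needs no local optimality, and it fails for the modulus $O(\sqrt\delta)$.

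**Keywords** Cone constrained optimization · Hölder Aubin property · Lower semicontinuity · Constraint nondegeneracy · Strong regularity

**Mathematics Subject Classification** 49K40 · 90C31 · 49J53 · 90C22

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be at least $C^1$, and let $K\subset\mathbb R^m$ be closed and convex. We study the family of programs

$$P(p),\ p=(a,b):\qquad \min_x\ f(x)-\langle a,x\rangle\quad\text{subject to}\quad g(x)-b\in K. \tag{1}$$

With $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$ and the normal cone map $N_K$, the *critical points* of $P(p)$ are the solutions $(x,\lambda)$ of the Karush–Kuhn–Tucker (KKT) system

$$D_xL(x,\lambda)=a,\qquad \lambda\in N_K(g(x)-b). \tag{2}$$

They form the set $\Sigma(p)$, and $\Lambda(x,p)$ is the set of multipliers belonging to $x$. Throughout, $(\bar x,\bar\lambda)\in\Sigma(0)$ is fixed and $\bar y=g(\bar x)$.

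We ask how much continuity of $\Sigma$ is needed to force uniqueness of multipliers and of critical points. Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing with $\psi(0+)=0$. A multifunction $\Gamma$ has the *Aubin property with modulus $\psi$* at $(\bar p,\bar z)\in\operatorname{gph}\Gamma$ if there are neighborhoods $U$ of $\bar p$ and $V$ of $\bar z$ such that, for distinct $p,p'\in U$ and $z\in\Gamma(p)\cap V$,

$$\|z-z'\|\le\psi(\|p-p'\|)\quad\text{for some } z'\in\Gamma(p').$$

If $\psi(\delta)=c\delta^q$, we speak of *order $q$*. Order $1$ is the usual Aubin property. *Strong regularity* of (2) means that $\Sigma$ is locally single-valued and Lipschitz around $(0,(\bar x,\bar\lambda))$. We also use the following condition, where $0\le q\le1$.

> $(L_q)$ For every $(p^0,(x^0,\lambda^0))\in\operatorname{gph}\Sigma$ near $(0,(\bar x,\bar\lambda))$, one can choose $(x(p),\lambda(p))\in\Sigma(p)$ for $p$ near $p^0$ such that, as $p\to p^0$,
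> $$(x(p),\lambda(p))\to(x^0,\lambda^0)\quad\text{and}\quad \|x(p)-x^0\|=O(\|p-p^0\|^q).$$

The Aubin property of order $q$ implies $(L_q)$. Condition $(L_q)$ imposes no rate on the multipliers, and its constants may depend on the point. Condition $(L_0)$ is plain lower semicontinuity near the reference point.

Klatte and Kummer [13, Thm. 1] showed that the usual Aubin property of $\Sigma$ implies constraint nondegeneracy at $\bar x$. For $C^2$ data and polyhedral $K$, this property is equivalent to strong regularity, by a theorem of Dontchev and Rockafellar [7]. Sets given by smooth inequalities are treated in [13, §5]. At local minimizers, the equivalence was proved for second-order cone programs in [5] and for semidefinite programs in [4]. Ma and Sun [16] obtained it for generalized equations over all $C^2$-cone reducible sets, without local optimality, and showed that reducibility cannot simply be omitted. Further criteria are due to Gfrerer and Outrata [10] for composite problems, and to Ouyang and Milzarek [17] for definable prox-regular functions.

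These results start from a Lipschitz estimate. Weaker estimates, however, arise naturally. For semialgebraic maps, openness and Hölder metric regularity essentially coincide, see Lee and Pham [15]. Moreover, individual multipliers of a degenerate problem may be stable under large classes of perturbations, see Izmailov, Kurennoy and Solodov [11].

Section 2 collects the tools. In section 3 we prove the main result: for $C^k$ data and definable $K$, condition $(L_{1/k})$ implies nondegeneracy. For arbitrary $K$ and $C^{1,\alpha}$ data, $(L_q)$ with $q>1/(1+\alpha)$ suffices. Examples show that these thresholds are exact. Section 4 deals with symmetric linear problems over arbitrary closed convex cones. In section 5 we apply this to programs with $C^{2,\alpha}$ data, $0<\alpha\le1$. Under reducibility assumptions on $K$ and $N_K(\bar y)$, which hold in nonlinear, second-order cone and semidefinite programming, the Aubin property with modulus $o(\delta^{1/(1+\alpha)})$ is equivalent to strong regularity. This modulus is sharp as well.

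## 2 Preliminaries

For a closed convex cone $C$, we write $C^-$ for its polar and $\operatorname{lin}C$ for the largest subspace it contains. Recall that $(\operatorname{lin}C)^\perp=\operatorname{span}C^-$, and that $\nu\in N_C(v)$ if and only if $v\in N_{C^-}(\nu)$. The tangent cone to $K$ is $T_K(y)=N_K(y)^-$, and $\Pi$ is the Euclidean projection onto $K$. The *index* of a quadratic form on a subspace is the number of its negative eigenvalues there. A $C^{k,\alpha}$ function has $k$-th derivatives which are locally Hölder with exponent $\alpha$, and $C^{k,0}=C^k$.

The word *definable* refers to a fixed o-minimal structure on the real field, see [8,9]. Semialgebraic sets are always definable. There is a structure which also contains the exponential function and the restrictions of real analytic functions to closed balls. Sets and functions obtained from definable ones by first-order formulas are definable. We need the following facts.

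**Proposition 1** (cf. van den Dries [8, Ch. 3, 6, 7])

1. *An infinite definable subset of $\mathbb R$ contains an open interval.*
2. *A definable multifunction with nonempty values has a definable selection.*
3. *Let finitely many definable real functions on $I\times(0,1)$ be given, where $I$ is an open interval. Then there are $t_1<t_2$ in $I$ and $\delta_0\in(0,1)$ such that, on an open set containing $[t_1,t_2]\times(0,\delta_0]$, these functions are $C^1$ and each of their partial derivatives has constant sign $+$, $-$ or $0$.*

For assertion 3, take a $C^1$ cell decomposition adapted to the functions and to the signs of their partial derivatives. It contains a cell $\{t\in I',\ 0<\delta<\varphi(t)\}$ with $I'$ an open interval and $\varphi$ positive and continuous. Such a cell contains the required rectangle.

A closed convex set is *$C^{2,\alpha}$-reducible* at one of its points $y$ if some local $C^{2,\alpha}$ diffeomorphism $h$ with $h(y)=0$ maps it locally onto a closed convex cone. For $\alpha=0$ this is the cone reducibility of [3, Def. 3.135], cf. [16, Lemma 2.8]. We always normalize $Dh(y)=I$, so that the cone is the tangent cone at $y$. Polyhedral sets, second-order cones, semidefinite cones and their products are reducible at every point, with $h\in C^\infty$.

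The next two results are used only for Theorem 4.

**Proposition 2** ([2, Thm. 7.2], [6, Lemma 10]) *Let $K$ be $C^2$-reducible at each of its points, and let $z\in\mathbb R^m$. Then $\Pi$ is directionally differentiable at $z$. Moreover, there are a closed convex cone $C$ and a symmetric matrix $Q$ such that $v=\Pi'(z;d)$ if and only if $d-v-Qv\in N_C(v)$.*

**Proposition 3** ([1, Thm. 1.2], cf. [16, Lemma 2.4]) *Let $F$ be a continuous open map from a neighborhood of $z\in\mathbb R^d$ into $\mathbb R^d$ whose fibers are discrete. If its local Brouwer degree at $z$ is $\pm1$, then $F$ is a local homeomorphism at $z$.*

## 3 Constraint nondegeneracy under lower semicontinuity

The point $\bar x$ is *nondegenerate* if $Dg(\bar x)\mathbb R^n+\operatorname{lin}T_K(\bar y)=\mathbb R^m$ or, equivalently, if

$$\big[\,Dg(\bar x)^*u=0\ \text{ and }\ u\in\operatorname{span}N_K(\bar y)\,\big]\ \Rightarrow\ u=0. \tag{3}$$

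Applying (3) to the difference of two multipliers gives $\Lambda(\bar x,0)=\{\bar\lambda\}$.

**Theorem 1** *Suppose that $(L_q)$ holds in one of the following situations.*

*(a) $K$ is any closed convex set, and either $f,g\in C^1$ and $q=1$, or $f,g\in C^{1,\alpha}$ with $0<\alpha\le1$ and $q>1/(1+\alpha)$.*

*(b) $K$ is definable, $f,g\in C^k$ with $k\ge1$, and $q=1/k$.*

*(c) $K$ is definable, $f,g\in C^1$ are definable near $\bar x$, and $q=0$.*

*Then $\bar x$ is nondegenerate, and $\Lambda(\bar x,0)=\{\bar\lambda\}$.*

In particular, for a semidefinite program with $C^\infty$ data, the Aubin property of any positive order implies nondegeneracy. For analytic data, $(L_0)$ suffices.

Part (a) contains [13, Thm. 1] and refines the estimate used there. Part (c) could also be deduced from the finiteness of the fibers of open definable maps, cf. [17, Thm. 2.3]. The essential part is (b), where $f$ and $g$ need not be definable. It rests on the next lemma, which says that only finitely many multipliers on a line with direction $u$ can survive the perturbation $b=\delta u$, even approximately. The idea of controlling almost critical values through Taylor polynomials comes from Yomdin's work on Sard's theorem [18].

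**Lemma 1** *Let $K\ni0$ be definable. Let $\hat f,\hat g$ be definable $C^1$ functions on an open ball $X$ around $0$, with $\hat f(0)=0$ and $\hat g(0)=0$. Put $\lambda^t=\lambda^0+tu$, where $\|u\|=1$, and $\rho(\delta)=c\delta^q$, where $c>0$ and $q\in[0,1]$ is rational. For $0<\delta<1$, let $e(t,\delta)$ be the infimum of*

$$\|x\|+\|\lambda-\lambda^t\|+\frac{\|\hat g(x)-y-\delta u\|}{\delta}+\frac{\rho(\delta)}{\delta}\,\|D\hat f(x)+D\hat g(x)^*\lambda\| \tag{4}$$

*over all $(x,y,\lambda)$ with $x\in X$, $\|x\|\le\rho(\delta)$ and $\lambda\in N_K(y)$. Then $\lim_{\delta\downarrow0}e(t,\delta)=0$ for only finitely many $t$.*

**Proof** The set of these $t$ is definable. Assume that it is infinite, so that it contains an open interval $I$. On $I\times(0,1)$, choose definable admissible triples $(x,y,\lambda)(t,\delta)$ for which the value $\eta(t,\delta)$ of (4) is at most $e(t,\delta)+\delta$. Apply Proposition 1(3) to $\eta$ and to the components of $x,y,\lambda$.

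On the resulting rectangle, $\eta\ge0$ is continuous, monotone in $\delta$, and tends to $0$ as $\delta\downarrow0$. Hence

$$\bar\eta(\delta)=\max_{t_1\le t\le t_2}\eta(t,\delta)$$

is nondecreasing, and $\bar\eta(\delta)\to0$ by Dini's theorem. Define

$$\hat a=D\hat f(x)+D\hat g(x)^*\lambda,\qquad \hat b=\hat g(x)-y,\qquad V=\hat f(x)+\langle\lambda,\hat b\rangle .$$

By (4),

$$\|\hat a\|\le\frac{\delta\,\bar\eta(\delta)}{\rho(\delta)},\qquad \|\hat b-\delta u\|\le\delta\,\bar\eta(\delta),\qquad \|\lambda-\lambda^t\|\le\bar\eta(\delta). \tag{5}$$

Since $y$ is a $C^1$ map into $K$ and $\lambda\in N_K(y)$, we have $\langle\lambda,dy\rangle=0$. Therefore

$$dV=\langle\hat a,dx\rangle+\langle\hat b,d\lambda\rangle. \tag{6}$$

We integrate (6) along segments parallel to the axes. On such a segment all components of $x$ and $\lambda$ are monotone. So the lengths of the curves $x$ and $\lambda$ are at most $\sqrt n$, respectively $\sqrt m$, times the distance between their endpoints.

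First fix $\delta$ and let $t$ run from $t_1$ to $t_2$. The curve $x$ has length $O(\rho(\delta))$, and the curve $\lambda$ has bounded length. By (5) and (6),

$$V(t_2,\delta)-V(t_1,\delta)=\delta\langle u,\lambda(t_2,\delta)-\lambda(t_1,\delta)\rangle+o(\delta)=(t_2-t_1)\delta+o(\delta). \tag{7}$$

Next fix $t$ and let the second variable run through $(0,\delta]$. At the lower end, $x\to0$, $\lambda\to\lambda^t$ and $V\to0$. The curves $x$ and $\lambda$ thus have lengths $O(\rho(\delta))$ and $O(\bar\eta(\delta))$. Both $\delta/\rho(\delta)$ and $\bar\eta(\delta)$ are nondecreasing, so on the whole segment

$$\|\hat a\|\le\delta\,\bar\eta(\delta)/\rho(\delta)\quad\text{and}\quad\|\hat b\|\le\delta\,(1+\bar\eta(\delta)).$$

Hence $V(t,\delta)=O(\delta\bar\eta(\delta))=o(\delta)$. For $t=t_1$ and $t=t_2$, this contradicts (7). □

**Proof of Theorem 1** After translations, $\bar x=0$, $f(0)=0$ and $g(0)=0$. Assume that a unit vector $u$ violates (3).

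As in [13], we first move the multiplier into the relative interior of $N_K(0)$. Take $w\in\operatorname{ri}N_K(0)$ and a small $\varepsilon>0$. Then $\lambda^0=\bar\lambda+\varepsilon w$ lies in $\operatorname{ri}N_K(0)$, and $(0,\lambda^0)\in\Sigma(\varepsilon Dg(0)^*w,0)$. We absorb this tilt into $f$. For some small $\tau>0$, all points $(0,\lambda^t)$ with $\lambda^t=\lambda^0+tu$, $|t|\le\tau$, then belong to $\Sigma(0)$, and $(L_q)$ applies to them. So for each such $t$ and all small $\delta>0$ there are

$$(x_\delta,\lambda_\delta)\in\Sigma(0,\delta u)\quad\text{with}\quad(x_\delta,\lambda_\delta)\to(0,\lambda^t),\quad\|x_\delta\|=O(\delta^q). \tag{8}$$

Put $y_\delta=g(x_\delta)-\delta u$, so that $\lambda_\delta\in N_K(y_\delta)$.

(a) Take $t=0$ and $\mu_\delta=\lambda_\delta-\lambda^0\to0$. Monotonicity of $N_K$, applied to $(y_\delta,\lambda_\delta)$ and $(0,\lambda^{-\tau})$, gives $\langle\mu_\delta+\tau u,y_\delta\rangle\ge0$. Since $Dg(0)^*u=0$, this means

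$$\tau\delta+\delta\langle\mu_\delta,u\rangle\le\langle Dg(0)^*\mu_\delta,x_\delta\rangle+\langle\mu_\delta+\tau u,\ g(x_\delta)-Dg(0)x_\delta\rangle .$$

For $q=1$, the right-hand side is $o(\delta)$. For $C^{1,\alpha}$ data we have

$$Dg(0)^*\mu_\delta=D_xL(0,\lambda_\delta)-D_xL(x_\delta,\lambda_\delta)=O(\|x_\delta\|^\alpha),$$

so the right-hand side is $O(\|x_\delta\|^{1+\alpha})=o(\delta)$. In both cases $\tau\delta\le o(\delta)$, which is impossible.

(b) Let $\hat f,\hat g$ be the Taylor polynomials of degree $k$ of $f,g$ at $0$. For each $t$, there is an integer $c$ such that $\|x_\delta\|\le c\delta^{1/k}$ for small $\delta$. As $[-\tau,\tau]$ is uncountable, one $c$ serves for infinitely many $t$. For these $t$, (2) and (8) yield

$$\hat g(x_\delta)-y_\delta-\delta u=(\hat g-g)(x_\delta)=o(\delta),$$

$$D\hat f(x_\delta)+D\hat g(x_\delta)^*\lambda_\delta=D(\hat f-f)(x_\delta)+D(\hat g-g)(x_\delta)^*\lambda_\delta=o(\delta^{1-1/k}).$$

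So $e(t,\delta)\to0$ for infinitely many $t$, with $\rho(\delta)=c\delta^{1/k}$. This contradicts Lemma 1.

(c) Take $\hat f=f$, $\hat g=g$ and $\rho\equiv1$. The last two terms of (4) vanish at $(x_\delta,y_\delta,\lambda_\delta)$, and Lemma 1 is contradicted again. □

The following example shows that the exponents are exact, already for one equality constraint in the plane.

**Example 1** (Sharpness of the exponents). *Let $n=2$, $m=1$, $K=\{0\}$ and $\gamma>1$. There are functions $f,g$, smooth off the origin and with $i$-th derivatives of size $O(\|x\|^{\gamma-i})$ for all $i\ge0$, such that $(L_q)$ holds at $(\bar x,\bar\lambda)=(0,0)$ for every $q<1/\gamma$, although $Dg(0)=0$ and $\Lambda(0,0)=\mathbb R$. There are also $C^\infty$ functions with this degeneracy for which $(L_0)$ holds.*

Given $k$ and $q<1/k$, choose $\gamma>k$ with $\gamma q<1$. Then $f,g\in C^k$, so (b) fails for every $q<1/k$. The choice $\gamma=1+\alpha$ shows that (a) fails for every $q<1/(1+\alpha)$. Finally, definability of $f,g$ in (c) cannot be replaced by $C^\infty$ smoothness.

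**Proof** We place regular critical points of $P(0)$ at all scales and let their multipliers fill $[-1,1]$ densely. For $j\ge1$ put

$$r_j=16^{-j},\qquad \ell_j=\sin j,\qquad c_j=r_j^{\gamma-1}.$$

In the $C^\infty$ case take $c_j=\exp(-1/r_j)$ instead. In both cases $d_j=\sum_{i\ge j}c_i=O(c_j)$. All constants below are independent of $j$.

*Step 1: Two basic functions.* Let $\theta(s)=\exp(-1/(s-\frac18))$ for $s>\frac18$ and $\theta(s)=0$ otherwise, and put $\Psi(\xi)=\int_0^{\|\xi\|}\theta(s)\,ds$. This function is smooth and convex, and $D^i\Psi(\xi)=O(\|\xi\|^{1-i})$. It vanishes for $\|\xi\|\le\frac18$, and its Hessian is positive definite elsewhere. Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,\frac14]$ and $\zeta=1$ on $[\frac12,\infty)$. Define

$$f_0(x)=\sum_jc_jr_j\Psi(x/r_j),\qquad g_0(x)=x_2\sum_jc_j\,\zeta(\|x\|/r_j).$$

For $x\ne0$, the Hessian $D^2f_0(x)$ is positive definite and $\partial_2g_0(x)>0$. On the annulus $A_j=\{r_j/4\le\|x\|\le2r_j\}$ we have $D^2f_0\succeq\kappa(c_j/r_j)I$ with some $\kappa>0$. At nonzero points outside these annuli, $g_0$ is locally linear.

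Let $e_1=(1,0)$ and $B_j=\{x\mid\|x/r_j-e_1\|<\frac12\}\subset A_j$. Then $g_0(x)=d_jx_2$ on $B_j$, and $Df_0(r_je_1)=m_je_1$ with $0<m_j\le d_j$.

*Step 2: Modification on the discs $B_j$.* Let $\Theta$ be a smooth diffeomorphism of the plane which rotates each circle around $e_1$. The angle is $\pi/2$ for radii at most $\frac14$ and $0$ for radii at least $\frac13$. Thus $\Theta_2(\xi)=\xi_1-1$ if $\|\xi-e_1\|\le\frac14$. Let $\chi$ be smooth, supported in the interior of this disc, and equal to $1$ near $e_1$. With small constants $\varepsilon,\eta>0$ and $\xi=x/r_j$, define on $B_j$

$$g(x)=\varepsilon d_jr_j\Theta_2(\xi),\qquad f(x)=f_0(x)-\chi(\xi)\Big[\eta\, m_jr_j\sin\frac{\xi_1-1}{\eta}+\ell_j\,g(x)\Big].$$

Outside the discs put $g=\varepsilon g_0$ and $f=f_0$. Then $Dg(x)\neq0$ for $x\ne0$.

If $r_j/8<\|x\|\le2r_j$, only terms with index at least $j$ contribute to the sums. So the $i$-th derivatives of $f$ and $g$ are $O(c_jr_j^{1-i})$ there. This gives the asserted smoothness, and $f,g,Df,Dg$ vanish at $0$.

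*Step 3: Regularity off the origin.* Let $x\ne0$ and $|\lambda|\le2$, and let $v$ be a unit vector orthogonal to $Dg(x)$. Outside the annuli, $D_x^2L=D^2f_0$ is positive definite. On $A_j$, the terms containing $g$ contribute $O(\varepsilon c_j/r_j)$ to $\langle v,D_x^2L\,v\rangle$. On the support of the sine term we have $v=\pm(0,1)$, so this term contributes only $O(\eta c_j/r_j)$. For small $\varepsilon$ and $\eta$, therefore,

$$\langle v,D_x^2L(x,\lambda)v\rangle\ge\kappa c_j/(2r_j)\quad\text{on }A_j. \tag{9}$$

Hence the map $(x,\lambda)\mapsto(D_xL(x,\lambda),g(x))$, whose inverse is $\Sigma$, has a nonsingular Jacobian for $x\ne0$ and $|\lambda|\le 2$. This settles $(L_q)$ at all points with $x^0\ne0$.

*Step 4: The points with $x^0=0$.* Here $p^0=0$, and we may assume $|\lambda^0|<1$. By construction, $(r_je_1,\ell_j)\in\Sigma(0)$. Consider the rescaled maps

$$(\xi,\lambda)\mapsto\big(c_j^{-1}D_xL(r_j\xi,\lambda),\ (c_jr_j)^{-1}g(r_j\xi)\big).$$

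They are uniformly bounded in $C^2$ on balls of fixed radius around $(e_1,\ell_j)$. By (9) and $Dg(r_je_1)=\varepsilon d_je_1$, their Jacobians at the centers have uniformly bounded inverses. The inverse function theorem thus gives a constant $C$ with the following property: if $\|p\|\le c_jr_j/C$, then some $(x,\lambda)\in\Sigma(p)$ satisfies

$$\|x\|\le2r_j,\qquad|\lambda-\ell_j|\le C\|p\|/(c_jr_j). \tag{10}$$

Since $\pi$ is irrational, the distance of $\lambda^0$ from a block of $N$ consecutive numbers $\ell_j$ tends to $0$ as $N\to\infty$, uniformly over all such blocks.

For $c_j=r_j^{\gamma-1}$, fix $0<q<q'<1/\gamma$. The indices with $\|p\|^{q'}\le r_j\le\|p\|^q$ form a block whose length tends to infinity as $p\to0$. Choose $j$ in this block with $\ell_j$ closest to $\lambda^0$. Since $\|p\|/(c_jr_j)\le\|p\|^{1-\gamma q'}\to0$, estimate (10) gives $\|x\|\le2\|p\|^q$ and $\lambda\to\lambda^0$.

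In the $C^\infty$ case, use the block $J/2\le j\le J$, where $J$ is the largest index with $c_Jr_J\ge\|p\|^{1/2}$. Then (10) gives $(x,\lambda)\to(0,\lambda^0)$. □

**Example 2** (The role of definability of $K$). *For every $q<1/2$ there is a degenerate program (1) satisfying $(L_q)$, with a linear objective, a quadratic constraint map and a closed convex set in $\mathbb R^4$.* So for general $K$, no additional smoothness lowers the threshold $1/2$ in (a).

**Proof** Take $f,g,L,\Sigma$ from Example 1 with $\gamma>2$ and $\gamma q<1$. Let $X$ be a closed disc around $0$, and choose $\beta>0$ such that $f\pm g+\frac\beta2\|\cdot\|^2$ are convex on $X$. The set

$$\tilde K=\{(x,s,t)\in X\times\mathbb R^2\mid t\ge f(x)+|g(x)+s|+\tfrac\beta2\|x\|^2\}$$

is closed and convex. Consider the program

$$\min_{x,t}\ t\quad\text{subject to}\quad(x,\,0,\,t+\tfrac\beta2\|x\|^2)\in\tilde K .$$

At $(x,t)=0$, every $(0,\lambda,-1)$ with $|\lambda|\le1$ is a multiplier, so this point is degenerate.

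For parameters $a=(a_1,a_2)$ and $b=(b_1,b_2,b_3)$, put $\nu=1-a_2$ and $x'=x-b_1$. Near the critical point with $\lambda=0$, system (2) says exactly that the multiplier equals $\nu\,(D_xL(x',\lambda)+\beta x',\lambda,-1)$, where

$$(x',\lambda)\in\Sigma(a_1/\nu+\beta b_1,\ b_2),\qquad t=f(x')+\tfrac\beta2(\|x'\|^2-\|x\|^2)+b_3 .$$

These substitutions are locally Lipschitz, so the new program inherits $(L_q)$. □

**Remark 1** (Limits of the examples). The borderline case $q=1/(1+\alpha)$ in (a) is not decided here. Also, the examples prove sharpness for condition $(L_q)$. We do not claim that the same exponents are optimal under the stronger Aubin property of order $q$.

## 4 Openness versus uniqueness for symmetric linear problems

To pass from uniqueness of multipliers to uniqueness of critical points, we first study a linear model. We say that a map $G$ from a set $Z$ into $\mathbb R^d$ has *property (T)* if, for all $z\in Z$ and $\sigma>0$, the cone

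$$\{s\,(G(z')-G(z))\mid s\ge0,\ z'\in Z,\ \|z'-z\|\le\sigma\}$$

is dense in $\mathbb R^d$. This is weaker than openness and involves no rate.

**Theorem 2** (Linear problems over cones). *Let $M$ be a symmetric $(d,d)$-matrix and $D\subset\mathbb R^d$ a closed convex cone. Define $G(w,v)=Mw+v$ on $Z=\operatorname{gph}N_D$. The following properties are equivalent:*

1. *$G$ has property (T),*
2. *$G:Z\to\mathbb R^d$ is bijective and has a Lipschitz inverse,*
3. *the form $\langle w,Mw\rangle$ is nonsingular on $\operatorname{lin}D$ and on $\operatorname{span}D$, with the same index on both.*

As in Ma and Sun [16], the first aim is uniqueness of preimages over the interior of the cone. Symmetry allows us to obtain this directly, without assuming discrete fibers.

**Proof** Put $V=\operatorname{lin}D$, $W=\operatorname{span}D$, $P=W\cap V^\perp$ and $D_0=D\cap P$. Interiors, polars and normal cones of $D_0$ are taken in $P$. Both $D_0$ and $D_0^-$ have interior points, and

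$$Z=\{(l+y,\ \nu+s)\mid l\in V,\ s\in W^\perp,\ \nu\in N_{D_0}(y)\}.$$

Suppose that the block $M_{VV}$ is invertible. Then the equation $G=p$ determines $l$ and $s$ linearly from $(y,p)$, and it reduces to

$$G_0(y,\nu):=Ay+\nu=p_P-M_{PV}M_{VV}^{-1}p_V,\qquad\nu\in N_{D_0}(y), \tag{11}$$

where $A=M_{PP}-M_{PV}M_{VV}^{-1}M_{VP}$ is symmetric. The form of $M$ on $W$ is congruent to the direct sum of $M_{VV}$ and $A$. So property 3 says that $M_{VV}$ is invertible and $A$ is positive definite. In that case (11) is a strongly monotone variational inequality, which proves 3 ⇒ 2. The implication 2 ⇒ 1 is clear.

Now assume property 1. Near $(0,\hat\nu)$ with $\hat\nu\in\operatorname{int}D_0^-$, the set $Z$ coincides with $V\times V^\perp$. Near $(\hat y,0)$ with $\hat y\in\operatorname{int}D_0$, it coincides with $W\times W^\perp$. By (T), the linear map $(w,v)\mapsto Mw+v$ sends each of these $d$-dimensional subspaces onto $\mathbb R^d$. Hence $M_{VV}$ and $A$ are invertible.

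The right-hand side of (11) is a linear surjection of $p$ onto $P$, so $G_0$ inherits (T). We may assume $P\ne\{0\}$. It remains to show that $A$ is positive semidefinite.

*Step 1: For $\hat y\in\operatorname{int}D_0$, the only solution of $G_0=A\hat y$ is $(\hat y,0)$.* Let $(y^*,\nu^*)$ be another solution. Then $e=y^*-\hat y\ne0$ and $Ae=-\nu^*$. For $\nu\in N_{D_0}(y)$, symmetry of $A$ gives

$$\langle e,\ G_0(y,\nu)-G_0(y^*,0)\rangle=\langle\nu^*,y^*-y\rangle+\langle\nu,\ y-(\hat y+y-y^*)\rangle .$$

The first term is nonnegative. So is the second if $y$ is near $y^*$, because then $\hat y+y-y^*\in D_0$. Thus all increments of $G_0$ near $(y^*,0)$ lie in a half-space, contrary to (T).

*Step 2: For $\hat\nu\in\operatorname{int}D_0^-$, the only solution of $G_0=\hat\nu$ is $(0,\hat\nu)$.* This is Step 1 for the map $A^{-1}G_0=A^{-1}\nu+y$, $y\in N_{D_0^-}(\nu)$, which also has property (T).

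*Step 3: $\langle y,Ay\rangle>0$ for all nonzero $y\in D_0$.* Fix $\hat\nu\in\operatorname{int}D_0^-$. The set $\{y\in D_0\mid\langle\hat\nu,y\rangle=-1\}$ is a compact base of $D_0$ and meets $\operatorname{int}D_0$. Let $y_0$ minimize $\langle y,Ay\rangle$ on it, with value $\vartheta$. The optimality condition gives $\nu_0\in N_{D_0}(y_0)$ with $Ay_0+\nu_0\in\mathbb R\hat\nu$. Taking the inner product with $y_0$, we find

$$G_0(y_0,\nu_0)=-\vartheta\hat\nu .$$

If $\vartheta<0$, this contradicts Step 2. If $\vartheta=0$, then (T) at $(y_0,\nu_0)$ provides $(y,\nu)$ with $y\neq0$ and $G_0(y,\nu)\in\operatorname{int}D_0^-$, which contradicts Step 2 again. So $\vartheta>0$.

*Step 4.* Fix $\hat y\in\operatorname{int}D_0$. By Step 3, the function $\langle y-\hat y,A(y-\hat y)\rangle$ is coercive on $D_0$, so it has a minimizer there. Together with a suitable normal vector, this minimizer solves $G_0=A\hat y$. By Step 1 it equals $\hat y$. Since $\hat y$ is an interior point, $A$ is positive semidefinite. □

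## 5 Hölder Aubin property and locally single-valued critical points

Fix $\alpha\in[0,1]$. For $\alpha>0$, let $(A_\alpha)$ denote the Aubin property with some modulus

$$\psi(\delta)=o(\delta^{1/(1+\alpha)}),$$

and let $O_\alpha(z)$ denote a term of size $O(\|z\|^{1+\alpha})$. The Aubin property of any order $q>1/(1+\alpha)$ implies $(A_\alpha)$. For $\alpha=0$, $(A_0)$ is the usual Aubin property, and $O_0(z)$ means $o(\|z\|)$.

**Lemma 2** *Let $Z$ be a closed cone, not necessarily convex, and let $G:Z\to\mathbb R^d$ be positively homogeneous. Suppose that $\Phi(z)=G(z)+O_\alpha(z)$ for $z\in Z$ near $0$, and that $\Phi^{-1}$ satisfies $(A_\alpha)$ at $(0,0)$. Then $G$ has property (T).*

**Proof** Fix $z\in Z$, $\sigma>0$ and a unit vector $e\in\mathbb R^d$. For small $\delta>0$ put $\rho=\psi(\delta)/\sigma$. By $(A_\alpha)$, there is $z'\in Z$ with

$$\Phi(\rho z')=\Phi(\rho z)+\delta e,\qquad\|z'-z\|\le\sigma .$$

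The remainders at $\rho z$ and $\rho z'$ are $O(\rho^{1+\alpha})$ if $\alpha>0$, and $o(\rho)$ if $\alpha=0$. In both cases they are $o(\delta)$. Hence $(\rho/\delta)(G(z')-G(z))\to e$ as $\delta\downarrow0$. □

For the next theorem we assume that

$$f,g\in C^{2,\alpha},\qquad K\text{ is }C^{2,\alpha}\text{-reducible at }\bar y,\qquad N_K(\bar y)\text{ is }C^2\text{-reducible at }\bar\lambda. \tag{12}$$

The conditions on $K$ hold at all points for products of polyhedral sets, second-order cones and semidefinite cones. Indeed, their normal cones are linear embeddings of cones of the same kind. The conditions also hold for convex sets given by finitely many $C^{2,\alpha}$ inequalities with linearly independent active gradients.

Let $h$ reduce $K$ at $\bar y$, and put

$$C=T_K(\bar y)\cap\bar\lambda^\perp,\quad B=Dg(\bar x),\quad Q=D^2\langle\bar\lambda,h\rangle(\bar y),\quad H=D_x^2L(\bar x,\bar\lambda)+B^*QB .$$

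**Theorem 3** (From Hölder to Lipschitz behavior). *Under (12), the following properties are equivalent:*

1. *$\Sigma$ satisfies $(A_\alpha)$ at $(0,(\bar x,\bar\lambda))$,*
2. *$\Sigma$ is locally single-valued and Lipschitz around $(0,(\bar x,\bar\lambda))$,*
3. *$\bar x$ is nondegenerate, and the form $\langle\xi,H\xi\rangle$ is nonsingular on $B^{-1}(\operatorname{lin}C)$ and on $B^{-1}(\operatorname{span}C)$, with the same index on both.*

For nonlinear programs, property 3 is the classical index condition, see Kojima [14] and Jongen et al. [12].

**Proof** Put $N=N_K(\bar y)$, and let $\tilde h$ reduce $N$ at $\bar\lambda$. The corresponding cone is $T_N(\bar\lambda)=C^-$. For $(\nu,v)$ near $0$, set

$$\mu=\tilde h^{-1}(\nu),\qquad y=h^{-1}(D\tilde h(\mu)^*v),\qquad\lambda=Dh(y)^*\mu .$$

The map $(\nu,v)\mapsto(y,\lambda)$ is a local $C^1$ diffeomorphism, and Taylor expansion gives

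$$y=\bar y+v+O_\alpha(\nu,v),\qquad\lambda=\bar\lambda+\nu+Qv+O_\alpha(\nu,v). \tag{13}$$

By the transformation rule for normal cones and by polarity,

$$\lambda\in N_K(y)\iff\mu\in N_{T_K(\bar y)}(h(y))\iff h(y)\in N_N(\mu)\iff v\in N_{C^-}(\nu).$$

Write (2) as $a=D_xL(x,\lambda)$, $b=g(x)-y$, $\lambda\in N_K(y)$. Put $\xi=x-\bar x$ and

$$M=-\begin{pmatrix}H&B^*\\B&0\end{pmatrix},\qquad D=\mathbb R^n\times C^-,\qquad z=\big((\xi,\nu),(0,v)\big).$$

With $G$ and $Z$ as in Theorem 2, expansion (13) turns (2) locally into

$$-(a+B^*Qb,\ b)=\Phi(z):=G(z)+R(z),\qquad z\in Z. \tag{14}$$

Here $R$ is a $C^1$ function of $(\xi,\nu,v)$ with $R(z)=O_\alpha(z)$, and so $DR(0)=0$. The change of parameters is linear and invertible, and $y=g(x)-b$ is locally Lipschitz in $(x,b)$. Hence properties 1 and 2 hold for $\Sigma$ exactly if they hold for $\Phi^{-1}$.

If property 1 holds, then $G$ has a Lipschitz inverse, by Lemma 2 and Theorem 2. If $G$ has a Lipschitz inverse, then $z\mapsto G^{-1}(\pi-R(z))$ is a uniform contraction of a small closed ball in $Z$, for all small $\pi$. This gives property 2. Finally, property 2 implies property 1. So both are equivalent to condition 3 of Theorem 2, which we now rewrite.

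We have $\operatorname{lin}D=\mathbb R^n\times(\operatorname{span}C)^\perp$ and $\operatorname{span}D=\mathbb R^n\times(\operatorname{lin}C)^\perp$. Let $E\subset\mathbb R^m$ be a subspace. By the inertia formula for bordered matrices, cf. [12], the form of $M$ on $\mathbb R^n\times E^\perp$ is nonsingular if and only if $B\mathbb R^n+E=\mathbb R^m$ and $H$ is nonsingular on $B^{-1}(E)$. In that case, if $i$ is the index of $H$ on $B^{-1}(E)$, the form of $M$ has index

$$\dim E^\perp+\big(\dim B^{-1}(E)-i\big)=n-i .$$

Take $E=\operatorname{lin}C=\operatorname{lin}T_K(\bar y)$ and $E=\operatorname{span}C$. This yields property 3. □

Thus, for a semidefinite program with $C^{2,1}$ data, the best order of the Aubin property of $\Sigma$ never lies strictly between $1/2$ and $1$.

Without reducibility of $N_K(\bar y)$ we still obtain uniqueness, provided that the projection has an expansion of the right order. The case $\alpha=0$ of the next theorem is the KKT theorem of Ma and Sun [16] for reducible $K$. The use of Proposition 3 in the proof follows their paper.

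**Theorem 4** (Uniqueness for reducible sets). *Let $f,g\in C^{2,\alpha}$, and let $K$ be $C^2$-reducible at each of its points. Suppose that*

$$\Pi(z+d)=\Pi(z)+\Pi'(z;d)+O_\alpha(d)\quad\text{for each }z\text{ near }\bar y+\bar\lambda, \tag{15}$$

*which is automatic for $\alpha=0$. If $\Sigma$ satisfies $(A_\alpha)$ at $(0,(\bar x,\bar\lambda))$, then it is locally single-valued and continuous around this point.*

**Proof** With $z=g(x)-b+\lambda$, system (2) is equivalent to

$$F(x,z):=\big(D_xL(x,z-\Pi(z)),\ g(x)-\Pi(z)\big)=p,\qquad\lambda=z-\Pi(z).$$

So $F^{-1}$ satisfies $(A_\alpha)$ at $(F(x,z),(x,z))$ for all $(x,z)$ near $(\bar x,\bar y+\bar\lambda)$. In particular, $F$ is open there.

Fix such a point $(x,z)$, and now take $C$ and $Q$ from Proposition 2. The substitution $d=v+Qv+\nu$ is a positively homogeneous bi-Lipschitz map from $\{(\nu,v)\mid v\in N_{C^-}(\nu)\}$ onto $\mathbb R^m$, and $v=\Pi'(z;d)$. By (15), the pair $(\Pi(z+d),\,z+d-\Pi(z+d))$ has an expansion of the form (13). Hence the equation $F(x+\xi,z+d)-F(x,z)=(a,b)$ takes the form (14), with $B$ and $H$ evaluated at the present point and with a remainder of type $O_\alpha$.

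By Lemma 2 and Theorem 2, the directional derivative $F'((x,z);\cdot)$ is a homeomorphism with Lipschitz inverse. Consequently, $(x,z)$ is isolated in its fiber. The linear homotopy between $F-F(x,z)$ and its directional derivative has no zeros on small spheres around $(x,z)$, so the local degree is $\pm1$. Proposition 3 now shows that $F$ is a local homeomorphism at $(\bar x,\bar y+\bar\lambda)$. □

**Example 3** (Sharpness of the modulus). Let $0<\alpha\le1$, $\gamma=2+\alpha$ and $q=1/(1+\alpha)$. Consider the unconstrained problem ($K=\mathbb R$, $g=0$) with $f=r^\gamma\cos3\varphi$ in polar coordinates on $\mathbb R^2$. Then $f\in C^{2,\alpha}$ and, in complex notation,

$$Df=r^{1+\alpha}e^{i\varphi}(\gamma\cos3\varphi-3i\sin3\varphi).$$

The argument of $Df$ has the $\varphi$-derivative

$$1-\frac{9\gamma}{\gamma^2\cos^23\varphi+9\sin^23\varphi}\le1-\gamma<0,$$

and its total change is $-4\pi$. So, off the origin, $Df$ is a two-to-one local diffeomorphism, homogeneous of degree $1+\alpha$.

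If $\|a-a'\|\le\|a\|/2$, we can follow a smooth branch of $(Df)^{-1}$ from $a$ to $a'$. Its derivative is $O(\|a\|^{q-1})$, so the solution moves by $O(\|a-a'\|^q)$. Otherwise, all solutions for $a$ and $a'$ have norm $O(\|a-a'\|^q)$. Thus $\Sigma$ has the Aubin property of order $1/(1+\alpha)$, but it is not locally single-valued. In Theorems 3 and 4, the modulus $o(\delta^{1/(1+\alpha)})$ therefore cannot be relaxed to $O(\delta^{1/(1+\alpha)})$.

**Remark 2** (Generalized equations). Identity (6) and Step 1 in the proof of Theorem 2 use the fact that (2) comes from an optimization problem. We make no claim about Theorems 1(b), 3 and 4 for the nonsymmetric generalized equations considered in [13, Remark 1] and [16].
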